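# How Large Must Learned Rewards Be? The Range–Sample Tradeoff in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) asks for the set of bounded rewards under which an expert is optimal. Zhao, Wang and Bai showed how to learn from trajectories a *reward mapping* that generates this set. Their mapping also generates rewards that are larger by a factor of the horizon $H$.

We show that this inflation is what makes the problem learnable, and we determine the cost of reducing it over **all possible** reward mappings. Say that a mapping has range $B$ if it generates every feasible reward bounded by $1$, and only feasible rewards bounded by $B$. A learnable mapping of range $B$ exists if and only if $B\ge H-1$. If every state is reachable with probability $\mu$ and $B\le H/128$, the best mapping needs $\widetilde\Theta(H^5S^2A/(\mu B^2\epsilon^2))$ episodes. At range $2H+1$, a new mapping needs only $\widetilde\Theta(H^3S^2A/\epsilon^2)$ episodes for small $\epsilon$, which is the cost of reward-free RL. The main lower bound comes from a coarse-to-fine argument that assumes no regularity of the object being estimated.

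## 1 Introduction

The solution of an IRL problem is never unique (Ng and Russell, 2000). Recent theory therefore aims at the set $\mathcal F_1$ of all $[-1,1]$-valued rewards that make the expert optimal (Metelli et al., 2021, 2023; Lindner et al., 2022).

Zhao, Wang and Bai (2023) approach this goal without a simulator. They write feasible rewards as the image of a reward mapping, and they estimate the mapping in a metric that weights states by their visitation probabilities. With $S$ states and $A$ actions, their online algorithm uses $\widetilde O(H^4S^2A/\epsilon^2)$ episodes for small $\epsilon$. They also prove a lower bound of $\Omega(H^3SA\min\{S,A\}/\epsilon^2)$.

Two features of this formulation deserve attention. First, **the image of the mapping is larger than $\mathcal F_1$**: it contains rewards of size $\Theta(H)$. Second, **the mapping is a choice**. Another parametrization might have a smaller image, or be easier to learn, and a lower bound for one mapping does not exclude this. We therefore ask:

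<p align="center"><b>How good can a reward mapping be?</b></p>

Our contributions are as follows.

- We find the exact threshold for learnability. Some mapping of range $H-1$ is learnable from polynomially many episodes, and no mapping of smaller range is learnable from any number of episodes. In particular, $\mathcal F_1$ itself cannot be learned, even in a metric that ignores unvisited states (Section 4).

- We construct a mapping of range $2H+1$ with leading sample complexity $\widetilde O(H^3S^2A/\epsilon^2)$. This saves a factor $H$ over the guarantee above, and no mapping of any range does better (Section 4).

- Our main result concerns ranges $1\le B\le H/128$. If every state is reachable with probability $\mu$, the best achievable sample complexity is
$$\widetilde\Theta\left(\frac{H^5S^2A}{\mu B^2\epsilon^2}\right).$$
The upper bound includes the monotonicity (pessimism) guarantee of Zhao et al. The lower bound holds for every mapping, even in the weaker Hausdorff distance (Section 5).

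- We show that most of this cost comes from fixing a ground truth. A learner that may return any set lying approximately between ranges $1$ and $2$ needs only $\widetilde\Theta(H^3S^2A(\mu^{-1}+\epsilon^{-2}))$ episodes (Section 6).

### 1.1 Related work

**Feasible reward sets.** With a simulator, Metelli et al. (2023) obtain the minimax rate for $\mathcal F_1$ in the sup-norm Hausdorff distance. They observe that plug-in rewards can leave $[-1,1]$ and repair this by rescaling, an idea we reuse in Section 5. Lazzati et al. (2024a) show that the feasible set is not identifiable from offline data with partial coverage. Theorem 2(a) is an obstruction of the same kind. What it adds is that the error appears at frequently visited states and persists up to an exact range. To our knowledge, earlier lower bounds each concern one fixed target.

**Reward-free exploration.** This problem was formulated by Jin et al. (2020). Its complexity is $\widetilde\Theta(H^3S^2A/\epsilon^2)$ (Ménard et al., 2021; Lazzati et al., 2024b; Ridel and Cohen, 2026), and Lazzati et al. (2024b) obtain the same rate for classifying rewards by their compatibility with an expert. Theorem 2(b) is the analogue of these lower bounds. Our exploration routine is a variant of that of Ménard et al. Our hard instances use the trees and waiting states of Jin et al. and Domingues et al. (2021).

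**Lower bound techniques.** Chains of indistinguishable distributions are standard in the theory of replicability (Impagliazzo et al., 2022; Aamand et al., 2025). Comparing long moves on a discrete torus with short random moves is an idea from metric geometry (Mendel and Naor, 2008). Our argument combines the two.

## 2 Preliminaries

**MDPs without reward.** At step $h\in[H]$ the state lies in a known set $\mathcal S_h$ of size at most $S$. There are $A$ actions, a fixed initial state $s_1\in\mathcal S_1$, and unknown transitions $P_h$. Zhao et al. take all $\mathcal S_h$ equal. We assume $H\ge2$.

We write $P_hV_{h+1}(s,a)$ and $\mathbb V_hV_{h+1}(s,a)$ for the mean and variance of $V_{h+1}$ at the next state, and drop indices when they are clear. All value functions vanish at step $H+1$. The value of a Markov policy $\pi$ under reward $r$ is $V^\pi_h(s;r)$. The MDP is **$\mu$-reachable** if $\max_\pi\Pr_\pi(s_h=s)\ge\mu$ for all $h\in[H]$ and $s\in\mathcal S_h$.

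**Inverse reinforcement learning.** An IRL problem is a pair $\tau=(P,\pi^{\mathsf E})$. Let $E_h(s)$ be the support of $\pi^{\mathsf E}_h(\cdot|s)$. A reward is *feasible* if $\pi^{\mathsf E}$ is optimal from every $(h,s)$. We write $\mathcal F_B(\tau)$ for the feasible rewards with $\|r\|_\infty\le B$. Put
$$g^V_h(s,a)=V_h(s)-P_hV_{h+1}(s,a).$$
By the Bellman equations, $r$ is feasible exactly when, for some $V$, we have $r\le g^V$ with equality whenever $a\in E_h(s)$. In that case $V=V^{\pi^{\mathsf E}}(\cdot;r)$. For $r\in\mathcal F_1$, this $V$ lies in $\mathcal V=\{V:\|V_h\|_\infty\le H-h+1\text{ for all }h\}$.

**Online setting.** The learner plays $K$ episodes. At each step it sees either a sample from $\pi^{\mathsf E}_h(\cdot|s_h)$ (option 1) or the bit $\mathbf 1\{a_h\in E_h(s_h)\}$ (option 2). In option 1, nonzero expert probabilities are at least a known $\Delta$, and we set $\eta=1/\Delta$. In option 2 we set $\eta=0$.

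Upper bounds are stated for $\eta\le H^2S$, which includes deterministic experts. In general they are multiplied by $1+\eta/(H^2S)$. The notation $\widetilde O$ hides logarithmic factors, and $c,C,C_0,\dots$ are positive absolute constants.

## 3 Learning goals

We use the base metric of Zhao et al., evaluated in the true MDP:
$$d^{\mathsf{all}}(r,r')=\sup_\pi\max_h\ \mathbb E_\pi\big|V^\pi_h(s_h;r)-V^\pi_h(s_h;r')\big|.$$

**Definition 1 (Reward mapping).** A *reward mapping of range $B$* consists of a set $\Theta$ and, for each $\tau$, a map $\mathscr R_\tau$ from $\Theta$ to rewards with
$$\mathcal F_1(\tau)\subseteq\mathscr R_\tau(\Theta)\subseteq\mathcal F_B(\tau).$$
An estimate $\widehat{\mathscr R}$ is *$\epsilon$-accurate* if $\sup_\theta d^{\mathsf{all}}(\mathscr R_\tau(\theta),\widehat{\mathscr R}(\theta))\le\epsilon$. It is *monotone* if $\widehat{\mathscr R}(\theta)\le\mathscr R_\tau(\theta)$ pointwise for all $\theta$.

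The mapping of Zhao et al. is $(V,\alpha)\mapsto g^V-\alpha\,\mathbf 1\{a\notin E\}$, and its range is $O(H)$. (Their cap $\alpha_h\le H-h+1$ covers $\mathcal F_{1/2}$. Doubling the mapping covers $\mathcal F_1$ and changes only constants.)

Our lower bounds apply to two easier goals.

**Definition 2 (Target).** A *target of range $B$* is any rule $\tau\mapsto G(\tau)$ with $\mathcal F_1(\tau)\subseteq G(\tau)\subseteq\mathcal F_B(\tau)$. A set $\widehat G$ is *$\epsilon$-accurate* if its $d^{\mathsf{all}}$-Hausdorff distance from $G(\tau)$ is at most $\epsilon$.

**Definition 3 (Bracket).** A set $\widehat G$ is an *$(\epsilon,B)$-bracket* if, in $d^{\mathsf{all}}$, every element of $\mathcal F_1(\tau)$ is at distance at most $\epsilon$ from $\widehat G$, and every element of $\widehat G$ is at distance at most $\epsilon$ from $\mathcal F_B(\tau)$.

An accurate estimate of a mapping gives an accurate estimate of the target $\mathscr R_\tau(\Theta)$. An accurate estimate of a target is a bracket.

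Our quantitative lower bounds assume the size condition
$$A\ge2,\qquad S\ge C_0\log(HA),\qquad H\ge C_0\log S, \tag{1}$$
with $C_0$ sufficiently large. All lower bounds hold even when the expert is deterministic and known.

## 4 IRL without reachability

### 4.1 Algorithm

All our upper bounds explore in the same way. Set
$$\beta=S\log(K+1)+(1+\eta/H^2)\log(3HSAK/\delta).$$

> **Algorithm 1.** Before each episode, use the current counts $N_h(s,a)$ and empirical transitions $\widehat P$ (arbitrary where $N=0$) to compute
> $$U_h(s)=\max_a\min\Big\{H,\ \frac{3H^2\beta}{N_h(s,a)}+\Big(1+\frac1H\Big)\widehat P_hU_{h+1}(s,a)\Big\}.$$
> Play the maximizing actions. After $K$ episodes, return the $N$, $\widehat P$ and $\widehat E$ held at the start of the episode with the smallest $U_1(s_1)$.

In option 1, $\widehat E_h(s)$ is the set of observed expert actions, or all actions if $(h,s)$ is unvisited. In option 2, it is the set of actions not yet labelled $0$. The *plug-in* estimate of a mapping evaluates it at $(\widehat P,\widehat E)$.

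We now define the mappings. For $V\in\mathcal V$ and a $[-1,1]$-valued reward $\rho$, let
$$u_h(s,a;V,\rho)=\begin{cases}g^V_h(s,a),&a\in E_h(s),\\ \min\{g^V_h(s,a),\rho_h(s,a)\},&\text{otherwise.}\end{cases} \tag{2}$$
This reward is feasible. Every $r\in\mathcal F_1$ equals $u(V^{\pi^{\mathsf E}}(\cdot;r),r)$.

**Clipped mapping.** Given $(V,\rho)$, work backwards in $h$. Let $\widetilde V_h(s)$ be the point nearest to $V_h(s)$ in the interval
$$\Big[\max_aP_h\widetilde V_{h+1}(s,a)-(H-1),\ \ \min_{a\in E_h(s)}P_h\widetilde V_{h+1}(s,a)+(H-1)\Big].$$
Output $u(\widetilde V,\rho)$.

**Envelope mapping.** Given $V\in\mathcal V$ and a $[0,2H]$-valued $\alpha$, form the Snell envelope
$$\overline V_h(s)=\max\Big\{V_h(s),\ \max_aP_h\overline V_{h+1}(s,a)-1\Big\}.$$
Output $g^{\overline V}-\alpha\,\mathbf 1\{a\notin E\}$. The envelope leaves the value function of every $r\in\mathcal F_1$ unchanged, and it has total variance $O(H^2)$ along every policy.

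### 4.2 Theoretical guarantee

**Theorem 1 (Learnable mappings).** *Let $\epsilon\le1$. On every IRL problem, the following hold with probability at least $1-\delta$.*

*(a) The clipped mapping has range $H-1$. Its plug-in estimate is $\epsilon$-accurate after $K=\widetilde O(H^6S^2A/\epsilon^2)$ episodes.*

*(b) The envelope mapping has range $2H+1$. Its plug-in estimate is $\epsilon$-accurate after*
$$K=\widetilde O\Big(\frac{H^3S^2A}{\epsilon^2}+\frac{H^4S^2A}{\epsilon}\Big)\quad\text{episodes.}$$

The proof is in Appendix B. Unlike the estimate of Zhao et al., these estimates need not be monotone. Planning does not require it here, because $d^{\mathsf{all}}(r,\hat r)\le\epsilon$ already makes every optimal policy for $\hat r$ a $2\epsilon$-optimal policy for $r$.

### 4.3 Lower bound

**Theorem 2 (Limits for every mapping).** *Consider algorithms that output an $(\epsilon,B)$-bracket with probability at least $2/3$ on every IRL problem.*

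*(a) Let $S\ge4$, $A\ge2$, $1\le B<H-1$ and $\epsilon<(H-1-B)/2$. Then no such algorithm exists, for any $K$.*

*(b) Under (1), for every $B\in[1,\infty]$ and $\epsilon\le1$, such an algorithm needs $K\ge cH^3S^2A/\epsilon^2$.*

The proof is in Appendix C. Both parts hold with all $\mathcal S_h$ equal. Part (a) and Theorem 1(a) show that the smallest learnable range is exactly $H-1$. Part (b) matches Theorem 1(b) for $\epsilon\le1/H$. Under (1), it also replaces $\min\{S,A\}$ by $S$ in the online lower bound of Zhao et al.

Part (a) has a simple cause. Suppose that at some state the expert moves to $x_-$ when it could have moved to $x_+$. Then every reward in $\mathcal F_B$ satisfies $V(x_+)-V(x_-)\le2B$. This constrains the rewards at $x_\pm$ however rare the deciding state is.

## 5 IRL with a small range

Below the threshold, the learner must be able to visit every state. We therefore turn to $\mu$-reachable problems.

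### 5.1 Algorithm and guarantee

For a function $f$ of $(h,s,a)$, define
$$J_h[f](s)=\max_\pi\mathbb E_\pi\Big[\sum_{t\ge h}|f_t(s_t,a_t)|\ \Big|\ s_h=s\Big],\qquad \|f\|_\star=\max_{h,s}J_h[f](s).$$

**Normalized mapping.** Given $(V,\rho)$, let $u=u(V,\rho)$ and output $u/\lambda$, where
$$\lambda=\max\{1,\ \|u\|_\star/H,\ \|u\|_\infty/B\}.$$
Positive multiples of feasible rewards are feasible, and $\lambda=1$ when $u\in\mathcal F_1$. So this mapping has range $B$. We estimate it by running Algorithm 1 and subtracting a penalty from the plug-in estimate (Appendix B.3).

**Theorem 3 (Sample complexity at range $B$).** *Let $1\le B\le H$ and $\epsilon\le1$. On every $\mu$-reachable problem, with probability at least $1-\delta$, this estimate is $\epsilon$-accurate and monotone after*
$$K=\widetilde O\Big(\frac{H^5S^2A}{\mu B^2\epsilon^2}\Big)\quad\text{episodes.}$$

### 5.2 Lower bound

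**Theorem 4 (Main lower bound).** *Assume (1), and let $1\le B\le H/128$, $0<\mu\le1$ and $0<\epsilon\le H/128$. Let $G$ be any target of range $B$. An algorithm that outputs an $\epsilon$-accurate estimate of $G(\tau)$ with probability at least $2/3$ on every $\mu$-reachable problem needs*
$$K\ge c\,\frac{H^5S^2A}{\mu B^2\epsilon^2}.$$

The target may be discontinuous and may depend on $\mu$ and $\epsilon$. Theorems 3 and 4 match in all six parameters up to logarithms. So in this regime, neither pairing rewards through a parameter nor requiring monotonicity raises the minimax cost by more than logarithms. Even for $\mu=1$, the rate $H^4S^2A/\epsilon^2$ is out of reach at ranges $B\ll\sqrt H$.

The usual packing argument does not apply, because we do not know which nearby problems an arbitrary $G$ separates. We know only that it separates certain distant problems, by $\Omega(H)$. We join two such problems by a random line on a torus and cut the line into short steps. A coupling shows that a learner with few episodes forces $G$ to move by at most $2\epsilon$ on most steps. Each step changes $\Omega(S)$ transition probabilities at once, which preserves the second factor of $S$. The full proof is in Appendix C.

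## 6 IRL without a fixed target

**Theorem 5 (Brackets are cheaper).** *Assume (1) and $\epsilon\le1$. The number of episodes needed to output an $(\epsilon,2)$-bracket with probability at least $2/3$ on every $\mu$-reachable problem is*
$$\widetilde\Theta\Big(H^3S^2A\Big(\frac1\mu+\frac1{\epsilon^2}\Big)\Big).$$

The proof is in Appendices B.4 and C.5. By comparison, every fixed target of range $2$ needs $\Omega(H^5S^2A/(\mu\epsilon^2))$ episodes. Requiring the output to approximate a set determined by $\tau$ costs a factor $H^2$ and turns the sum of $1/\mu$ and $1/\epsilon^2$ into their product.

## 7 Conclusion

The factor $H$ in the range of the reward mapping is necessary. It can be reduced only when states are reachable, and then at a cost proportional to $1/(\mu B^2)$. We have not determined the optimal rate for $H/128<B<2H+1$. We also do not know whether the rate of Theorem 1(b) is attainable by a monotone estimate without reachability.

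## A Technical tools

Let $\|f\|_{\rm in}=J_1[f](s_1)$. The following facts are immediate from the definitions:
$$d^{\mathsf{all}}(r,r')\le\|r-r'\|_{\rm in}\le\|r-r'\|_\star,\qquad \|f\|_\infty\le\|f\|_\star,\qquad \mathbb E_\pi J_h[f](s_h)\le\|f\|_{\rm in}.$$
The last one gives $\|f\|_\star\le\|f\|_{\rm in}/\mu$ in a $\mu$-reachable MDP. By Cauchy–Schwarz, both seminorms satisfy $\|\sqrt{ff'}\|^2\le\|f\|\,\|f'\|$ for $f,f'\ge0$.

**Lemma A.1.** *Let $p,\hat p$ be distributions, and let $\chi=\|\sqrt{\hat p}-\sqrt p\|_2$. For every function $f$,*
$$|(\hat p-p)f|\le2\chi\sqrt{\mathrm{Var}_pf}+2\chi^2\|f\|_\infty, \tag{3}$$
$$|(\hat p-p)f|\le p|f|/H+2H\chi^2\|f\|_\infty, \tag{4}$$
$$\sqrt{\mathrm{Var}_{\hat p}f}\le\sqrt{\mathrm{Var}_pf}+2\chi\|f\|_\infty. \tag{5}$$

*Proof.* Write $\hat p-p=2\sqrt p\,z+z^2$ with $z=\sqrt{\hat p}-\sqrt p$. For (3), apply this to $f-pf$ and use Cauchy–Schwarz. For (4), use $2\sqrt p\,|z|\le p/H+Hz^2$. For (5), apply the triangle inequality to $\|(\sqrt p+z)(f-pf)\|_2$. ∎

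The next lemma is a standard total variance bound; compare Li et al. (2024).

**Lemma A.2.** *Let $\|V\|_\infty\le M$ and $g^-=\max\{-g^V,0\}$. For either seminorm, $\|\mathbb VV\|\le M^2+4M\|g^-\|$.*

*Proof.* Let $W=M-V\in[0,2M]$, so that $W_{H+1}=M$. Then
$$\mathbb V_hV_{h+1}=P_hW_{h+1}^2-W_h^2-g^V_h\,(W_h+P_hW_{h+1})\le P_hW_{h+1}^2-W_h^2+4Mg^-_h.$$
Take expectations along any policy and telescope. ∎

**Lemma A.3 (Exploration).** *Let $b=\min\{1,H^2\beta/N\}$ for the output of Algorithm 1. With probability at least $1-\delta$:*

1. *At every $(h,s,a)$ with $b<1$, the rows of $P$ and $\widehat P$ satisfy $\chi^2\le b/H^2$, and $a\in\widehat E_h(s)$ if and only if $a\in E_h(s)$.*
2. *We have $\|b\|_{\rm in}\le\zeta$, where*
$$\zeta=\frac{112H^3\beta\,\big(SA(2+\log K)+\log(3/\delta)\big)}{K}=\widetilde O\Big(\frac{H^3S^2A}K\Big).$$

*Proof.* The empirical distribution of $N$ samples satisfies $\Pr(\mathrm{KL}(\hat p\|p)>x)\le(N+1)^S\exp(-Nx)$ (Cover and Thomas, 2006, Theorem 11.2.1). Also $\chi^2\le\mathrm{KL}$. By a union bound, with probability $1-\delta/3$ every row satisfies $\chi^2\le\beta/N$ at all times.

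In option 1, with probability $1-\delta/3$, every expert action at every state appears within the first $\lceil\eta\log(3HSA/\delta)\rceil$ visits. In option 2, one visit reveals the label. Since $b<1$ means $N>H^2\beta$, item 1 follows.

For item 2, fix an episode and define $b$ from its counts. Since $J[b]\le H$, inequality (4) with $p$ and $\hat p$ exchanged gives
$$b+PJ_{h+1}[b]\le3H^2\beta/N+(1+1/H)\widehat PJ_{h+1}[b].$$
By induction, $J_h[b]\le U_h$. At the action played, (4) gives
$$U_h\le\frac{7H^2\beta}{N\vee1}+(1+1/H)^2PU_{h+1}.$$
Hence in episode $k$ we have $U_1(s_1)\le56H^2\beta\,\mathbb E[Z_k\mid\text{past}]$, where $Z_k=\sum_h1/(N_h(s_h,a_h)\vee1)\in[0,H]$.

Summing over visits gives $\sum_kZ_k\le HSA(2+\log K)$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_k(\mathbb E[Z_k\mid\text{past}]/2-Z_k)/H\big)$ is a supermartingale. So with probability $1-\delta/3$,
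$$\sum_k\mathbb E[Z_k\mid\text{past}]\le2\sum_kZ_k+2H\log(3/\delta).$$
The smallest value of $U_1(s_1)$ is at most its average, which is at most $\zeta$. ∎

## B Proofs of the upper bounds

We work on the event of Lemma A.3. The arguments are then deterministic, so they hold for all parameters simultaneously. Hats denote plug-in quantities.

### B.1 Proof of Theorem 1(a)

**Range.** Suppose $|\widetilde V_{h+1}|\le H-h$. Then the defining interval contains $0$, so $|\widetilde V_h|\le|V_h|\le H-h+1$. By induction the mapping is well defined.

The interval ensures that $g^{\widetilde V}\ge-(H-1)$ at all actions and $g^{\widetilde V}\le H-1$ at expert actions. By (2), the output is bounded by $H-1$. If $V$ is the value function of some $r\in\mathcal F_1$, no clipping occurs. Hence the image contains $\mathcal F_1$.

**Accuracy.** Let $f=2\sqrt b+4Hb$, and let $\widehat V$ be the plug-in version of $\widetilde V$. We show by backward induction that
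$$|\widehat V_h(s)-\widetilde V_h(s)|\le J_h[f](s),\qquad|\hat r_h(s,a)-r_h(s,a)|\le2J_h[f](s).$$
If some action at $(h,s)$ has $b=1$, then $J_h[f](s)\ge4H$ and both claims are trivial. Otherwise $\widehat E_h(s)=E_h(s)$. Using $\|\hat p-p\|_1\le2\chi$, every action satisfies
$$|\widehat P\widehat V_{h+1}-P\widetilde V_{h+1}|\le2\sqrt b+PJ_{h+1}[f]\le J_h[f](s).$$
Each endpoint of the interval therefore moves by at most $J_h[f](s)$, and both claims follow.

Summing over $h$ gives $d^{\mathsf{all}}(r,\hat r)\le2H\|f\|_{\rm in}\le4H\sqrt{H\zeta}+8H^2\zeta$. It suffices that $\zeta\le c\epsilon^2/H^3$. ∎

### B.2 Proof of Theorem 1(b)

**Range.** By induction $\overline V\in\mathcal V$, and $-1\le g^{\overline V}\le2H-1$. So the output is feasible and bounded by $2H+1$. If $r\in\mathcal F_1$ has value function $V$, then $g^V\ge r\ge-1$. Hence $\overline V=V$, and $\alpha=g^V-r\in[0,2H]$ produces $r$.

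**Accuracy.** Lemma A.2 gives $\|\mathbb V\overline V\|_{\rm in}\le5H^2$. Let $\widehat V$ be the plug-in envelope, and put $D=\widehat V-\overline V$ and $e=|(\widehat P-P)\overline V|$. Use (3) and (4) where $b<1$, and trivial bounds where $b=1$. This gives
$$e\le\tfrac2H\sqrt{b\,\mathbb V\overline V}+2Hb,\qquad|(\widehat P-P)D_{h+1}|\le\tfrac1HP|D_{h+1}|+4Hb.$$
Set $f=e+4Hb$, so that $\|f\|_{\rm in}\le2\sqrt{5\zeta}+6H\zeta$. The envelope recursion yields
$$|D_h(s)|\le\max_a\big\{f_h(s,a)+(1+1/H)P_h|D_{h+1}|(s,a)\big\}.$$
Thus $|D_h|\le3J_h[f]$, and $\mathbb E_\pi|D_h(s_h)|\le3\|f\|_{\rm in}$ for every $\pi$.

Now write $\hat r-r=g^D+\xi$. A wrong label requires $b=1$ and contributes at most $2H$. Therefore
$$|\xi_h|\le|(\widehat P-P)\widehat V_{h+1}|+2Hb_h\le2f_h+\tfrac1HP|D_{h+1}|.$$
The term $g^D$ telescopes under every policy: $V^\pi_h(s;g^D)=D_h(s)$. Hence $d^{\mathsf{all}}(r,\hat r)\le(3+2+3)\|f\|_{\rm in}$. It suffices that $\zeta\le c\min\{\epsilon^2,\epsilon/H\}$. ∎

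### B.3 Proof of Theorem 3

Let $\kappa=\sqrt{\zeta/\mu}$, and choose $K$ so that $\kappa\le\epsilon B/(126H)$. This is the stated number of episodes, and it gives $\kappa\le1/100$. Since $\|b\|_\star\le\kappa^2$, we have $b<1$ everywhere and $\widehat E=E$.

**Step 1: the seminorm is estimated accurately.** Write $\|\cdot\|_{\hat\star}$ for the seminorm computed with $\widehat P$. We claim that every $f$ satisfies
$$\big|\|f\|_{\hat\star}-\|f\|_\star\big|\le(7\kappa/H)\|f\|_\star. \tag{6}$$
Let $M=\|f\|_\star$ and $J=J[f]$. Since $g^J\ge0$, Lemma A.2 gives $\|\mathbb VJ\|_\star\le M^2$. By (3), the function $e=|(\widehat P-P)J|$ satisfies $\|e\|_\star\le2(\kappa+\kappa^2)M/H$. By (4), the difference $D=\widehat J-J$ satisfies
$$|D_h|\le\max_a\big\{e+2b\|D\|_\infty/H+(1+1/H)P|D_{h+1}|\big\}.$$
So $\|D\|_\infty\le3\|e\|_\star+6\kappa^2\|D\|_\infty$, which implies (6).

**Step 2: the unnormalized reward.** By (2), and (3) with $p$ and $\hat p$ exchanged,
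$$|\hat u-u|\le\bar e:=\tfrac2H\sqrt{b\,\widehat{\mathbb V}V}+\tfrac2Hb.$$
By (5), $\bar e\le\frac2H\sqrt{b\,\mathbb VV}+\frac6Hb$. Since $u\le g^V$, we have $g^-\le|u|$, so Lemma A.2 gives $\|\mathbb VV\|_\star\le5\lambda H^2$. Therefore
$$\|\bar e\|_\star\le2\kappa\sqrt{5\lambda}+6\kappa^2\le5\kappa\lambda,\qquad\|\hat u\|_\star\le2H\lambda.$$

**Step 3: the normalizer and the penalty.** Steps 1 and 2 give
$$\big|\|\hat u\|_{\hat\star}-\|u\|_\star\big|\le19\kappa\lambda,\qquad\big|\|\hat u\|_\infty-\|u\|_\infty\big|\le5\kappa\lambda.$$
As $1\le B\le H$, it follows that $|\hat\lambda-\lambda|\le20\kappa\lambda/B\le\lambda/5$. Hence, pointwise,
$$\Big|\frac{\hat u}{\hat\lambda}-\frac u\lambda\Big|\le\frac{\bar e}\lambda+|\hat u|\frac{|\hat\lambda-\lambda|}{\lambda\hat\lambda}\le\Gamma:=\frac{2\bar e+20\kappa|\hat u|/B}{\hat\lambda}.$$
The penalty $\Gamma$ is computable from the data, and $\|\Gamma\|_\star\le63\kappa H/B$. The estimate $\hat u/\hat\lambda-\Gamma$ is monotone, and its error is at most $2\|\Gamma\|_\star\le\epsilon$. ∎

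### B.4 Upper bound in Theorem 5

Choose $K$ so that $\zeta\le\min\{\mu/25,\epsilon^2/64\}$. Output
$$\widehat G=\{\hat u(V,\rho):\|\hat u(V,\rho)\|_\infty\le3/2\}.$$
We have $b\le1/25$ everywhere, so $\widehat E=E$. By (3),
$$|\hat u-u|\le\tfrac2H\sqrt{b\,\mathbb VV}+\tfrac2Hb\le\tfrac12.$$
Thus $u\in\mathcal F_1$ implies $\hat u\in\widehat G$, and $\hat u\in\widehat G$ implies $u\in\mathcal F_2$. In both cases $g^-\le2$, so $\|\mathbb VV\|_{\rm in}\le9H^2$. It follows that $d^{\mathsf{all}}(u,\hat u)\le6\sqrt\zeta+2\zeta\le\epsilon$. ∎

## C Proofs of the lower bounds

Throughout, the expert always plays a fixed action $a_0$, so its feedback carries no information. Where reachability is not required, we may pad each layer to size $S$ with unreachable states at which all actions act alike.

### C.1 Proof of Theorem 2(a)

From $s_1$, every action leads to one of two absorbing states $x_\pm$, with probability $1/2$ each. Let $y\ne s_1$ be another state at step $1$. In problem $\tau$, action $a_0$ leads from $y$ to $x_+$, and the other actions lead to $x_-$. In problem $\tau'$ these destinations are swapped. The data have the same law in both problems.

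The reward $r$ equal to $\pm1$ at $x_\pm$ and to $0$ elsewhere lies in $\mathcal F_1(\tau)$. Its value function has $V_2(x_+)-V_2(x_-)=2(H-1)$. For any $r'\in\mathcal F_B(\tau')$, feasibility at $y$ makes this difference at most $2B$.

In both problems, $d^{\mathsf{all}}$ dominates the distance given by the seminorm $f\mapsto\frac12\sum_\pm|\sum_{h\ge2}f_h(x_\pm,a_0)|$. In this seminorm, $r$ and $r'$ are at least $H-1-B>2\epsilon$ apart. So no set is a bracket for both problems. ∎

### C.2 Hard instance construction

Let $k$ be the largest integer with $2^{k+1}\le S$, and let $n=2^{k-2}-1$. Fix $\gamma\in(0,1/2]$.

- **Tree.** Steps $1,\dots,k+1$ form a binary tree. Action $a_0$ moves left and the other actions move right. There are $4(n+1)$ leaves.
- **Later states.** From step $k+2$ on, the states are the leaves, a set $X=\{x_{j,\pm}:0\le j\le n\}$ of absorbing states, and a set $Y$ of $2(n+1)$ further states. Match the leaves bijectively with $X\cup Y$.
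- **Leaves.** Action $a_0$ stays at the leaf. At the leaf of $x\in X$, every other action leads to $x$. At the leaf of $y\in Y$, every other action leads to $y$ with probability $\mu$ and to $x_{0,+}$ otherwise.
- **Probes.** A probe is a triple $(h,y,a)$ with $k+2\le h\le H/2$, $y\in Y$ and $a\ne a_0$. Probe $i$ has a parameter $w_i\in[-1,1]^n$ and next-state distribution $p_{w_i}$, where
$$p_w(x_{j,\pm})=\frac{1\pm\gamma w_j}{4n}\quad(j\ge1),\qquad p_w(x_{0,\pm})=\frac{1\mp\gamma/8}4.$$
All other rows at $Y$ have the distribution $q$ obtained by setting $\gamma=0$.

Every instance is $\mu$-reachable. By (1), $n$ and $H$ exceed any required absolute constant, and $n\ge cS$. The number $m$ of probes satisfies $m\ge cHSA$ and $(m+1)\exp(-n/128)\le1/4$.

**A common seminorm.** Let $W_h(x;r)=\sum_{t\ge h}r_t(x,a_0)$. With maxima over $h\ge k+2$, $x\in X$, $y\in Y$ and all $a$, define
$$\|r\|_\circ=\max\Big\{\max|W_h(x;r)|,\ \ \tfrac\mu2\max|r_h(y,a)|\Big\}.$$
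In every instance, $\|r-r'\|_\circ\le d^{\mathsf{all}}(r,r')$. To see this, let $f=r-r'$ and $d=d^{\mathsf{all}}(r,r')$. Some policy reaches $(h,x)$ surely, so $|W_h(x;f)|\le d$. Another reaches $(h,y)$ with probability $\mu$, plays $a$, and then plays $a_0$. So $\mu|f_h(y,a)+P_hW_{h+1}(y,a)|\le d$, and hence $\mu|f_h(y,a)|\le2d$.

**The torus.** Let $\mathbb T=2^{-L}\mathbb Z/2\mathbb Z$ for an integer $L\ge1$ chosen later. Let $\mathsf w(z)=1-2|z|$ on $(-1,1]$, extended with period $2$. This function is $2$-Lipschitz and satisfies $\mathsf w(z+1)=-\mathsf w(z)$. For uniform $z\in\mathbb T$, we have $\mathbb E\,\mathsf w(z)=0$ and $\mathbb E|\mathsf w(z)|=1/2$.

For $\phi\in\mathbb T^{m\times n}$, let $\tau_\phi$ be the instance with $w_{lj}=\mathsf w(\phi_{lj})$. Draw $\phi$ uniformly.

Fix an algorithm, and let $N_l$ count its visits to probe $l$. Each episode visits $Y$ at most once, and does so with probability at most $\mu$. Hence some probe $i$ has $\mathbb EN_i\le\mu K/m$, where the expectation includes $\phi$. Fix this $i$ and put
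$$\nu=2+\mu K/m.$$
Finally, let $\sigma$ be an $m\times n$ array, independent of $\phi$, that vanishes outside row $i$. Its entries in row $i$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

### C.3 Long moves and short moves

**Lemma C.1 (Long moves separate).** *With probability at least $3/4$ over $(\phi,\sigma)$, there is $r\in\mathcal F_1(\tau_\phi)$ such that every $r'\in\mathcal F_B(\tau_{\phi+\sigma})$ satisfies*
$$\gamma\|r-r'\|_\circ+\min\big\{2B,\ 4\|r-r'\|_\circ/\mu\big\}\ge\gamma H/16. \tag{7}$$

*Proof.* Let $w'$ be the parameter of probe $i$ in $\tau_{\phi+\sigma}$. It is obtained from $w_i$ by flipping each sign independently with probability $1/2$. Let $v_j=\operatorname{sign}(w'_j)$.

For every probe $l$, including $l=i$, the inner product $\langle w_l,v\rangle$ is a sum of $n$ independent centered terms in $[-1,1]$. Also $\langle w',v\rangle=\sum_j|w_{ij}|$ has mean $n/2$. By Hoeffding's inequality, with probability at least $1-(m+1)\exp(-n/128)\ge3/4$,
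$$\langle w_l,v\rangle\le n/8\ \text{ for all }l,\qquad\langle w',v\rangle\ge3n/8.$$

Assume this event and set $v_0=1$. For all steps and actions, let $r=1$ on the tree and its leaves, $r=0$ on $Y$, and $r=\pm v_j$ at $x_{j,\pm}$. Then
$$(p_w-q)W_{h+1}(\cdot;r)=(H-h)\,\frac\gamma2\Big(\frac{\langle w,v\rangle}n-\frac18\Big). \tag{8}$$
On the tree and its leaves, the expert collects the largest possible return. On $X$, all actions are equivalent. On $Y$, the expert is optimal in $\tau_\phi$ because (8) is nonpositive at every probe. So $r\in\mathcal F_1(\tau_\phi)$.

Write $i=(h,y,a)$. Feasibility of $r'$ in $\tau_{\phi+\sigma}$ gives
$$(p_{w'}-q)W_{h+1}(\cdot;r')\le r'_h(y,a_0)-r'_h(y,a)\le\min\{2B,\ 4\|r-r'\|_\circ/\mu\}.$$
By (8), $h\le H/2$ and $\|p_{w'}-q\|_1\le\gamma$, the left side is at least $\gamma H/16-\gamma\|r-r'\|_\circ$. ∎

The next lemma holds for any notion of a correct output. Say that $\phi$ and $\phi'$ **conflict** if no output is correct for both $\tau_\phi$ and $\tau_{\phi'}$.

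**Lemma C.2 (Short moves rarely conflict).** *Suppose the algorithm is correct with probability at least $2/3$ on every $\tau_\phi$. Let $M=\gamma\sqrt{\nu/n}$. For $t=2^{-\ell}$ with $0\le\ell\le L$,*
$$\Pr(\phi\text{ and }\phi+t\sigma\text{ conflict})\le C_1(Mt)^{3/2}.$$

*Proof.* Let $x=(Mt)^2$. We may assume $x\le1$. Set
$$R=\lceil x^{-1/4}\rceil,\qquad n_0=\frac n{16R\gamma^2t^2}.$$

**Step 1: a boosted experiment.** Run $R$ independent copies of the algorithm on $\tau_\phi$. Give each copy a *tape*: a Poisson process of rate $2n_0$ on $[0,1]$, with independent marks drawn from $p_{w_i}$. On each visit to probe $i$, the copy reads the next mark as its next state. It aborts if the tape is exhausted. The experiment *succeeds* if more than half of the copies finish with a correct output.

Let $\nu(\phi)=2+\mathbb E[N_i\mid\phi]$. By the Markov and Chebyshev inequalities, a copy aborts with conditional probability at most
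$$\Pr(N_i>n_0\mid\phi)+\Pr(\mathrm{Poi}(2n_0)<n_0)\le\nu(\phi)/n_0.$$
If $\nu(\phi)\le n_0/12$, each copy is therefore correct with probability at least $7/12$. By Hoeffding's inequality, the experiment then fails with probability at most $\exp(-R/72)$. Moreover,
$$\Pr(\nu(\phi)>n_0/12)\le12\nu/n_0=192Rx.$$
The total failure probability is at most $\exp(-R/72)+192Rx\le Cx^{3/4}$.

**Step 2: splitting the tapes.** Let *block $j$* consist of the points on all $R$ tapes whose mark is $x_{j,+}$ or $x_{j,-}$. Given $\phi$, the blocks are independent by Poisson thinning. The law of block $0$ does not depend on $\phi$.

For $j\ge1$, the block has $Rn_0/n=1/(16\gamma^2t^2)$ points in expectation. Only their signs depend on $\phi$, and they do so through $\phi_{ij}$. Changing $\phi_{ij}$ by $t$ changes the mean of a sign by at most $2\gamma t$. Both means lie in $[-\frac12,\frac12]$, so the KL divergence per sign is at most $\frac43(2\gamma t)^2$. The two laws of the block thus have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

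**Step 3: one set of tapes for two problems.** Carry out the following construction independently for each $j\ge1$.

Draw $\psi\in\mathbb T$ uniformly, and let $Q_0,Q_1$ be the laws of block $j$ at parameters $\psi$ and $\psi+t$. By Step 2, there are distributions $\overline Q,Q_0',Q_1'$ with
$$Q_0=\tfrac12\overline Q+\tfrac12Q_0',\qquad Q_1=\tfrac12\overline Q+\tfrac12Q_1'.$$
Draw independent fair bits $\xi,\xi'$. Set $\phi_{ij}=\psi+\xi t$ and $\phi'_{ij}=\psi+\xi't$. Draw block $j$ from $\overline Q$ if $\xi\ne\xi'$, and from $Q'_\xi$ if $\xi=\xi'$.

Given $(\psi,\xi)$, the block has law $Q_\xi$. Given $(\psi,\xi')$, it has law $Q_{\xi'}$. Also, $\phi_{ij}$ is uniform given the two bits, and $\xi'-\xi$ has the law of $\sigma_{ij}$.

Let $\phi$ and $\phi'$ share their other rows, drawn uniformly, and use the same block $0$. Then $(\phi,\phi')$ has the law of $(\phi,\phi+t\sigma)$. Each of $\phi$ and $\phi'$, taken jointly with the tapes, has the law required in Step 1.

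Use the same randomness for all other transitions and for the algorithm. The copies then produce the same outputs in both problems. If the experiment succeeds for both, the two majorities intersect, so some output is correct for both problems. A conflict therefore has probability at most $2Cx^{3/4}$. ∎

### C.4 Proof of Theorem 4

Take $\gamma=64B/H\le1/2$. Let $\operatorname{dist}(\phi,\phi')$ be the Hausdorff distance between $G(\tau_\phi)$ and $G(\tau_{\phi'})$ in $\|\cdot\|_\circ$. This seminorm does not depend on the instance, so $\operatorname{dist}$ satisfies the triangle inequality. If $\phi$ and $\phi'$ do not conflict, then $\operatorname{dist}(\phi,\phi')\le2\epsilon$.

For this $\gamma$, inequality (7) gives $\|r-r'\|_\circ\ge H/32$. Since $\mathcal F_1\subseteq G\subseteq\mathcal F_B$, with probability at least $3/4$,
$$\operatorname{dist}(\phi,\phi+\sigma)\ge H/32. \tag{9}$$

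Consider the dyadic intervals $[z,z+2^{-\ell}]\subseteq[0,1]$ with $0\le\ell\le L$. Call such an interval *bad* if $\phi+z\sigma$ and $\phi+(z+2^{-\ell})\sigma$ conflict. Because $\phi$ is uniform on the torus, $(\phi+z\sigma,\sigma)$ has the same law as $(\phi,\sigma)$. Lemma C.2 therefore applies to every interval. The number $Z$ of bad intervals satisfies
$$\mathbb EZ\le\sum_{\ell:\,2^\ell\le M}2^\ell+\sum_{\ell:\,2^\ell>M}C_1M^{3/2}2^{-\ell/2}\le(2+4C_1)M=:C_2M.$$
The expected number of bad intervals at level $L$ is at most $C_1M^{3/2}2^{-L/2}$. Since $M$ does not depend on $L$, we can choose $L$ to make this at most $1/4$.

With probability at least $1/4$, three events now hold together: (9) holds, $Z\le4C_2M$, and no interval at level $L$ is bad. Fix such an outcome. Starting from $[0,1]$, repeatedly bisect bad intervals. This ends with a partition into at most $Z+1$ intervals, none of them bad. By the triangle inequality,
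$$H/32\le2\epsilon\,(4C_2M+1).$$
Since $\epsilon\le H/128$, this gives $M\ge H/(512C_2\epsilon)$. That is,
$$2+\frac{\mu K}m=\frac{nM^2}{\gamma^2}\ge c\,\frac{nH^2}{\gamma^2\epsilon^2}.$$
By (1), the right side is at least $4$. Substituting $\gamma=64B/H$, $m\ge cHSA$ and $n\ge cS$ proves the theorem. ∎

### C.5 Proof of Theorem 2(b) and the lower bound in Theorem 5

Now let an output be correct if it is an $(\epsilon,B)$-bracket. If $\phi$ and $\phi+\sigma$ do not conflict, every $r\in\mathcal F_1(\tau_\phi)$ is at $\|\cdot\|_\circ$-distance at most $2\epsilon$ from $\mathcal F_B(\tau_{\phi+\sigma})$. On the event of Lemma C.1, inequality (7) excludes this in each of two cases:

- For $\mu=1$, any $B$ and $\gamma=160\epsilon/H$, it gives $\|r-r'\|_\circ\ge20\epsilon/9$.
- For any $\mu$, $B=2$ and $\gamma=128/H$, it gives $\|r-r'\|_\circ\ge H/32>2\epsilon$.

In both cases $\gamma\le1/2$ by (1), and a conflict has probability at least $3/4$. Lemma C.2 with $t=1$ then gives $M\ge c$. Since $n$ is large, it follows that $K\ge c\,mn/(\mu\gamma^2)$.

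The first case yields $K\ge cH^3S^2A/\epsilon^2$, which is Theorem 2(b). The second yields $K\ge cH^3S^2A/\mu$. Every $1$-reachable problem is also $\mu$-reachable, so both bounds apply in Theorem 5. ∎
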